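# STABLE FAILURE AND GENERIC CONVERGENCE OF A LEAST-SQUARES SQP METHOD FOR OVERDETERMINED EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Wan's modified SQP method makes its subproblems consistent by a least-squares solve and puts no bound on the direction. For $m>n$ equations in $n$ unknowns and a zero objective, it is a Gauss–Newton method with backtracking. We ask how many surplus equations make a bound unnecessary for typical data. If $m\le n+2$ and $m<2n$, then for every Armijo constant and every backtracking factor in $[1/2,1)$ the iterates converge to a nonstationary point of the sum of squares on a $C^2$-open set of problems and starting points. If $m\ge n+3$, then outside a meagre set of proper $C^2$ maps and starting points, every run whose decreases dominate its squared step lengths has a stationary cluster point. This proviso is automatic if the sum of squares is strongly convex, or if an arbitrarily small quadratic term is added to the line search. In both settings, for factors in $[1/2,1)$, the threshold for generic convergence is exactly $m\ge\min\{n+3,2n\}$.

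*Key words and phrases:* Sequential quadratic programming, Gauss–Newton method, Backtracking, Generic convergence.

*Mathematics Subject Classification.* 90C30, 90C55, 65K05.

## 1. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, put $\phi=\frac12\|h\|^2$, and consider the program

$$\min f(x)\quad\text{s.t.}\quad h(x)=0. \tag{1.1}$$

In [9], Z. Wan relaxes the linearized equations by their least-squares residual. If $P(x)$ is the orthogonal projection onto the range of $h'(x)$, the direction for (1.1) solves

$$\min\ \nabla f(x)^Td+\tfrac12d^TBd\quad\text{s.t.}\quad h'(x)d=-P(x)h(x). \tag{1.2}$$

The step length $t$ is reduced by a factor $\tau$ until $f+\rho\|h\|^2$ falls by at least $\sigma t\,d^TBd$. Once the multiplier is eliminated, rule (2.6) of [9] reads, for $h'(x)d\ne0$,

$$\rho=\rho_0+\frac{\max\{\nabla f(x)^Td+d^TBd,\,0\}}{2\|h'(x)d\|^2}, \tag{1.3}$$

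where $\rho_0$ is a constant. Unlike the method of J.V. Burke and S.-P. Han [2], this one does not bound $d$. Its convergence theorem assumes that $\rho$ is eventually constant.

The relaxation changes nothing where $h'$ is surjective, so its natural domain is $m>n$. There the danger is that $d$ blows up where $h'$ loses column rank. For a generic map these points have codimension $m-n+1$, so each surplus equation makes them harder to hit. *How many surplus equations are needed before the method typically avoids them?*

For square systems, M.J.D. Powell [8] showed that Newton's method with line search can stall at a singular nonstationary point, and R.H. Byrd, M. Marazzi and J. Nocedal [3] analysed this behaviour. W.F. Mascarenhas [7] constructed a divergent Gauss–Newton run with $m=n=7$. At the other end, for $m\ge2n$, Whitney's immersion theorem says that a generic map has no singular points [6, Ch. II]. We know of no published answer for backtracking in the range between.

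We show that two surplus equations are not enough when $n\ge3$ and $\tau\ge1/2$, even if $\phi$ is a strictly convex quadratic (Theorem 2.4). For example, with five equations in three unknowns and step halving, a single Whitney cross-cap [10] can attract an open set of starting points, and this persists under all $C^2$-small perturbations. Three surplus equations are enough, in the sense of Baire category, when $f=0$ and the run satisfies a standard decrease condition (Theorem 3.5). That result makes no assumption on the rank of $h'$.

The informal reason for the number three is as follows. Near a loss of rank the iterates oscillate along the kernel of $h'$. They also drift slowly in two directions: one comes from the projected residual, and the other from the oscillation. Each reduction of the step length changes the mixture of the two drifts, and this can focus trajectories in a plane onto a point. It cannot do so in three dimensions. Drift caused by a period-two oscillation is familiar from the study of gradient descent at the edge of stability [4].

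## 2. ALGORITHM AND ITS FAILURE

We state the algorithm, study a model of its behaviour near a cross-cap, and then realize the model.

**Step 0.** (Initialization) Choose $\sigma,\tau\in(0,1)$, $\rho_0\ge0$, $\nu\ge0$ and $x^0\in\mathbb R^n$. Put $k=0$.

**Step 1.** (Direction) Compute $d^k=-h'(x^k)^+h(x^k)$, where $^+$ denotes the pseudoinverse.

**Step 2.** (Termination) Stop if $d^k=0$, that is, if $\nabla\phi(x^k)=0$.

**Step 3.** (Penalty) Put $\sigma_k=\sigma\|d^k\|^2/(\|d^k\|^2+2\rho_0\|h'(x^k)d^k\|^2)$.

**Step 4.** (Line search) Let $t_k$ be the largest $t\in\{1,\tau,\tau^2,\dots\}$ such that

$$\phi(x^k+td^k)\le\phi(x^k)-\sigma_kt\|h'(x^k)d^k\|^2-\nu t^2\|d^k\|^2. \tag{2.1}$$

**Step 5.** (Update) Put $x^{k+1}=x^k+t_kd^k$, increase $k$, and return to Step 1.

Step 4 terminates because $\nabla\phi^Td=-\|h'd\|^2<0$. By (1.3), the case $\nu=0$ is Wan's method with $f=0$ and $B=I$. The case $\nu=\rho_0=0$ is the Gauss–Newton method with Armijo's rule.

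Let $\mathcal H$ be the set of $C^2$ maps $h$ with $\|h(x)\|\to\infty$ as $\|x\|\to\infty$. Give it the metric $\min\{1,\|g-h\|_{C^2}\}$, with suprema taken over $\mathbb R^n$. The space $\mathcal P=\mathcal H\times\mathbb R^n$ of pairs $(h,x^0)$ is complete. Let $\mathcal P_c$ be the open subset of pairs for which $\nabla^2\phi$ is positive definite on some closed ball whose interior contains $\{\phi\le\phi(x^0)\}$.

A pair *fails* if its run is infinite and $\inf_k\|\nabla\phi(x^k)\|>0$. Otherwise the run stops at a stationary point of $\phi$ or clusters at one. For a second map $g$ we write $\phi_g=\frac12\|g\|^2$.

For the rest of this section let $1/2\le\tau<1$, and fix $\beta$ with

$$\frac{3\tau-1}{\tau^2}<\beta<1+\frac1\tau. \tag{2.2}$$

This interval is nonempty, and $2<\beta<3$ and $1<\tau\beta<2$. The oscillation will be governed by

$$F_{\kappa,\theta}(z)=z-\mu(z)(z-\theta),\qquad \mu(z)=\frac{\kappa}{1+z^2}.$$

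The line search will keep its step length as long as $\tau\beta<\mu<\beta$.

**Lemma 2.1.** *There are an open interval $I$, a number $\bar\theta\in(0,1)$ and a smooth function $\kappa^*$, with $[\tau\kappa^*(\theta),\kappa^*(\theta)]\subset I$, such that the following hold for $\kappa\in I$ and $0<\theta<\bar\theta$.*

1. *$F_{\kappa,\theta}$ has a two-cycle $z_\pm(\kappa,\theta)$, smooth in the parameters, with multiplier in $(-1,1)$.*
2. *$\tau\beta<\mu(z_+)<2<\mu(z_-)$, and $\mu(z_-)-\beta$ has the sign of $\kappa-\kappa^*(\theta)$.*
3. *Let $\kappa=\tau\kappa^*(\theta)$ and $\hat z(\theta)=F_{\kappa,\theta}\big(z_-(\kappa^*(\theta),\theta)\big)$. The $F_{\kappa,\theta}$-orbit of $\hat z(\theta)$ tends to the cycle and satisfies $\tau\beta<\mu<\beta$ throughout.*
4. *The function $R=(z_+-z_-)^2/\kappa$ satisfies $\partial_\kappa R>0$ and $\frac{d}{d\theta}R(\tau\kappa^*(\theta),\theta)\ne0$.*

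*Proof.* Put $\kappa_0=\beta^2/(\beta-1)$. By (2.2), $2<\tau\kappa_0<4<\kappa_0<9/2$. Let $I$ be a slight enlargement of $[\tau\kappa_0,\kappa_0]$, with closure in $(2,9/2)$. For $\theta>0$ let $S$ be the unique positive root of

$$S(S^2+4-\kappa)=2\theta\kappa. \tag{2.3}$$

It is a simple root, since $3S^2+4-\kappa>0$. As $\theta\to0$, $S$ tends to $\sqrt{\max\{\kappa-4,0\}}$ uniformly on $I$. For $\kappa\ne4$ it extends smoothly across $\theta=0$. For small $\theta$ define

$$D=\sqrt{2\kappa-4-S^2},\qquad z_\pm=\frac{S\pm D}2,\qquad Q_\pm=1+z_\pm^2=\frac{\kappa\pm SD}2 .$$

Equation (2.3) says that $SD^2=\kappa(S-2\theta)$. Hence $\kappa(z_\pm-\theta)=\pm DQ_\pm$, which means $F(z_\pm)=z_\mp$. Also $F'(z_\pm)=(\pm2z_\pm D-Q_\mp)/Q_\pm$, so the multiplier $\Lambda$ satisfies

$$Q_+Q_-(1-\Lambda)=D^2(3S^2+4-\kappa)>0 .$$

As $\theta\to0$, $\Lambda$ tends uniformly to $(3-8/\kappa)^2$ for $\kappa\le4$ and to $9-2\kappa$ for $\kappa\ge4$. These limits are nonnegative, which proves (1).

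Put $c=SD/\kappa$, so that $\mu(z_\pm)=2/(1\pm c)$. At $\theta=0$ we have $c^2=\max\{1-4/\kappa,0\}$, and $c=1-2/\beta$ exactly when $\kappa=\kappa_0$. At $(\kappa_0,0)$,

$$\partial_\kappa(c^2)=\frac4{\kappa_0^2}>0,\qquad\partial_\theta(c^2)=\frac8{\kappa_0S}>0 .$$

The equation $c=1-2/\beta$ therefore defines $\kappa^*(\theta)$, with $\kappa^*(0)=\kappa_0$ and $(\kappa^*)'(0)<0$. Where $c\le1-2/\beta$ we have $\mu(z_+)\ge\beta/(\beta-1)>\tau\beta$. This proves (2), provided $I$ ends close enough to $\kappa_0$ and $\bar\theta$ is small.

For (3), first take $\theta=0$ and $\kappa=\tau\kappa_0$. Then $F$ is odd, and $z_-(\kappa_0,0)=-\zeta$ with $\zeta=(\beta-1)^{-1/2}<1$. The map $G=-F$ has the positive fixed point $\bar z=\sqrt{\kappa/2-1}$. On $(0,1]$ the function $G(z)+z$ increases, and $G(z)-z$ has the sign of $\bar z-z$. Therefore

$$|G(z)-\bar z|<|z-\bar z|\qquad(0<z\le1,\ z\ne\bar z).$$

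Now $\mu(\zeta)=\tau\beta<2$, so $\zeta>\bar z$. The point $\zeta_1=G(\zeta)=(\tau\beta-1)\zeta$ satisfies

$$\mu(\zeta_1)=\frac{\tau\beta}{1-2\tau+\tau^2\beta}\in[2,\beta).$$

The lower bound is equivalent to $(2\tau-1)(2-\tau\beta)\ge0$, and the upper bound to the first inequality in (2.2). So the $G$-orbit of $\zeta_1$ stays in $[\zeta_1,2\bar z-\zeta_1]\subset[\zeta_1,\zeta)$ and tends to $\bar z$. This is (3) for $\theta=0$. The multiplier there is $(3-8/\kappa)^2<1$, so (3) persists for small $\theta$.

Finally, $R=1-2\theta/S$ and $\partial_\kappa S>0$ give $\partial_\kappa R>0$. We also have $R=2-(4+S^2)/\kappa$, and $S=O(\theta)$ near $\kappa=\tau\kappa_0$. Thus the derivative in (4) tends to $4(\kappa^*)'(0)/(\tau\kappa_0^2)\ne0$ as $\theta\to0$. □

The slow drift takes place in $\mathbb R^p$, where $p=m-n\in\{1,2\}$. Put $b=\bar\theta/2$ if $p=1$ and $b=(0,1)^T$ if $p=2$. To $y\in\mathbb R^p\setminus\{0\}$ attach the parameters

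$$\kappa=\|y\|^{-2},\qquad\theta=b^Ty/\|y\|.$$

Then $R$ is a smooth function on $\mathcal N=\{y:y_1>0,\ \kappa\in I,\ 0<\theta<\bar\theta\}$. Let $\mathcal C=\{y\in\mathcal N:\kappa=\tau\kappa^*(\theta)\}$, so that $\sqrt\tau\,\mathcal C$ is the set where $\kappa=\kappa^*(\theta)$. The next lemma provides the focusing.

**Lemma 2.2.** *There are $X_0,X_1\in\mathbb R^p$ and a nonempty compact set $\mathcal A\subset\mathcal C$ with the following property. Every solution of*

$$\dot y=X_0+R(y)X_1 \tag{2.4}$$

*that starts near enough to $\mathcal A$ reaches $\sqrt\tau\,\mathcal C$ without leaving $\mathcal N$, and first meets it transversally at a point of $\sqrt\tau\,\mathcal A$. If $p=1$, then $X_0=0$ and $X_1=-1$. If $p=2$, then $X_0$ and $X_1$ are linearly independent.*

*Proof.* For $p=1$ the set $\mathcal C$ is a point and $R>0$, so the claim is clear. Let $p=2$ and fix $y_0\in\mathcal C$. By Lemma 2.1(4), the curve $\mathcal C$ has a tangent vector $T$ at $y_0$ with $\nabla R(y_0)^TT>0$. This vector is not radial. For small $\lambda>0$ and a unit vector $e$ near $e_0=-y_0/\|y_0\|$, consider

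$$\dot y=\lambda T+(R(y)-R(y_0))e .$$

This equation has the form (2.4), with independent $X_0,X_1$. Its solution from $y_0$ is $y(s)=y_0+\lambda sT+\xi(s)e$, where $\dot\xi=R(y)-R(y_0)$ and $\xi(0)=0$.

Since $\partial_\kappa R>0$, the derivative of $R$ along $e$ has a positive lower bound on a thin convex neighbourhood of the segment $[y_0,\sqrt\tau y_0]$. While $y$ lies in that neighbourhood and $\lambda s$ is small, we therefore have $\xi\ge0$ and

$$\dot\xi\ge c(\xi+\lambda s),$$

with $c>0$ independent of $\lambda$ and $e$. The solution thus leaves the neighbourhood within time $O(\log(1/\lambda))$, and during that time $\lambda s\to0$ as $\lambda\to0$.

It follows that the solution stays close to the ray $y_0+\mathbb R_+e$ and crosses $\sqrt\tau\,\mathcal C$ transversally. The crossing point is continuous in $e$ and tends to that of the ray as $\lambda\to0$. Rays with $e$ slightly to either side of $e_0$ cross on opposite sides of $\sqrt\tau y_0$. By the intermediate value theorem we can fix $\lambda$ and $e$ so that the solution crosses exactly at $\sqrt\tau y_0$.

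Let $\Pi(y)$ be the crossing point of the solution that starts at $y$ near $y_0$. The map $\Pi$ is smooth and constant along solutions. The velocity at $y_0$ is $\lambda T$, so $\Pi'(y_0)T=0$. Hence the map $\tau^{-1/2}\Pi$, restricted to $\mathcal C$, fixes $y_0$ and has derivative zero there. It sends a short closed arc $\mathcal A$ around $y_0$ into the relative interior of $\mathcal A$. By continuity, $\tau^{-1/2}\Pi$ sends a neighbourhood of $\mathcal A$ in the plane into $\mathcal A$. □

We now realize the model by the algorithm, in a way that survives perturbation.

**Lemma 2.3.** *Let $p<n$, $Z>1$ and $0<\varepsilon<1$. There is an analytic $h\in\mathcal H$ for which $\phi$ is a strictly convex quadratic and $\nabla\phi(0)\ne0$. There are also continuous functions $U\in\mathbb R^{n-1}$, $w\in\mathbb R$ and $q\in\mathbb R^p$ of the pair $(g,x)$, vanishing at $(h,0)$, with the following properties near $(h,0)$.*

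1. *For each $g$, $(U,w)$ is a $C^1$ coordinate system, bi-Lipschitz uniformly in $g$. The function $q$ depends only on $U$ and has a bounded surjective derivative. The rank of $g'(x)$ is $n-1$ if $(q,w)=0$, and $n$ otherwise.*
2. *For $q\ne0$ and $t>0$ put $z=w/\|q\|$, $\theta=b^Tq/\|q\|$ and $\kappa=t/\|q\|^2$. Suppose that $|z|\le Z$ and $|z-\theta|\ge1/Z$. Then the test (2.1) for $g$ at $x$ holds if $\mu(z)\le\beta-\varepsilon$, and fails if $\mu(z)\ge\beta+\varepsilon$. If $\mu(z)\le\beta+1$, the values at $x+td$ satisfy $\|U^+-U\|=O(t)$ and*

$$|z^+-F_{\kappa,\theta}(z)|\le\varepsilon,\qquad\Big\|\frac{q^+-q}{t}-X_0-\frac{(F_{\kappa,\theta}(z)-z)^2}{\kappa}X_1\Big\|\le\varepsilon. \tag{2.5}$$

*Proof.* Multiplying a map by a constant $K>0$ leaves $d$ unchanged and amounts to replacing $(\nu,\rho_0)$ by $(\nu/K^2,K^2\rho_0)$. So we may assume that $C=(1-\sigma)/\beta-\nu$ is positive. Note that $C<1/2$.

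Choose a small nonzero $a\in\mathbb R^{n-1}$, and $\gamma\in\mathbb R^{n-1}$ with $a^T\gamma=C-1/2$. Choose a linear surjection $L:\mathbb R^{n-1}\to\mathbb R^p$ as follows.

- If $p=2$, take $\gamma$ independent of $a$, and require $La=-X_0$ and $L\gamma=X_1$.
- If $p=1$, take $\gamma$ parallel to $a$, and require $L\gamma=X_1$. Then $La=-X_0+O(\|a\|^2)$.

For $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$ put

$$H(u,v)=\big(a+u+\gamma v^2,\ \ -b+vLu,\ \ 1+\tfrac12v^2+M\|u\|^2\big)\in\mathbb R^{n-1}\times\mathbb R^p\times\mathbb R .$$

The second-order Taylor polynomial of $\frac12\|H\|^2$ at $0$ is

$$\Phi=\tfrac12\|H(0)\|^2+a^Tu+(M+\tfrac12)\|u\|^2-v\,b^TLu+Cv^2 .$$

For large $M$ it is positive and strictly convex. Define $h=\sqrt{2\Phi}\,H/\|H\|$. Then $\phi=\Phi$, and $h$ agrees with $H$ to second order at $0$. Below, $o(1)$ refers to $(g,x)\to(h,0)$ with these data fixed.

Let $a+U$ be the first $n-1$ components of $g$. In the $C^2$ coordinates $(U,v)$ write $g=(a+U,G(U,v))$, and put $N=\partial_vG$. Then

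$$\partial_UG=o(1),\qquad N=o(1),\qquad\partial_UN=(L,0)+o(1),\qquad\partial_vN=(0,1)+o(1).$$

The last component of $N$ vanishes on a graph $v=V(U)$ with $V'=o(1)$. Define $w=v-V(U)$ and $(q(U),0)=N(U,V(U))$. Then $q'=L+o(1)$ and $N=(q,w)+o(|w|)$. This proves (1).

Put $\varrho=\|(q,w)\|$ and

$$\omega=\frac{w-b^Tq}{\varrho}=\frac{z-\theta}{\sqrt{1+z^2}} .$$

The number $|\omega|$ has a positive lower bound depending only on $Z$. If $(d_U,d_v)$ are the components of $d$ in the new coordinates, then $g'd=(d_U,\ \partial_UG\,d_U+Nd_v)$. In the unknowns $(d_U,\varrho d_v)$, the columns of this least-squares problem are orthonormal up to $o(1)$. Since $g=(a,-b,1)+o(1)$,

$$d_U=-a+o(1),\qquad\varrho d_v=-\omega+o(1),\qquad\|g'd\|^2=\|a\|^2+\omega^2+o(1).$$

Hence $|d_v|\to\infty$ and $\sigma_k=\sigma+o(1)$. In the original coordinates, $d=d_v((0,1)+o(1))$.

We have $t=\mu\varrho^2$. For $\mu\le\beta+1$ this gives $(td_v)^2=t(\mu\omega^2+o(1))$, and Taylor's formula yields

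$$U^+-U=t(-a+\mu\omega^2\gamma+o(1)),\qquad w^+-w=-\mu\varrho(\omega+o(1)),$$

$$\phi_g(x+td)-\phi_g(x)=t(-\|a\|^2-\omega^2+C\mu\omega^2+o(1)).$$

Since $\mu\omega^2=(F(z)-z)^2/\kappa$, the first line gives (2.5), provided $a$ was chosen small enough. The second line turns (2.1) into

$$\mu\le\beta(1+\|a\|^2/\omega^2)+o(1).$$

For small $a$ the test therefore holds at $\mu=\beta-\varepsilon$ and fails at $\mu=\beta+\varepsilon$. The function $\phi_g$ is convex on a ball containing $\{\phi_g\le\phi_g(x)\}$. So the $t\ge0$ satisfying (2.1) form an interval containing $0$, and (2) follows. □

**Theorem 2.4.** *Let $m\in\{n+1,n+2\}$, $m<2n$ and $1/2\le\tau<1$. Let $\sigma\in(0,1)$ and $\rho_0,\nu\ge0$ be arbitrary. There is a nonempty open subset of $\mathcal P_c$ on which the run is infinite, every $h'(x^k)$ is injective, and*

$$x^k\to x^*,\qquad\nabla\phi(x^*)\ne0,\qquad\operatorname{rank}h'(x^*)=n-1 .$$

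*Moreover, $\|x^k-x^*\|=\Theta(1/k)$ and $t_k=\Theta(1/k^2)$. The subset contains a pair with analytic $h$ and quadratic $\phi$.*

*Proof.* Let $E$ be a small bounded open neighbourhood of the compact set

$$\Gamma=\{(y,\hat z(\theta(y))):y\in\mathcal A\}.$$

By Lemmas 2.1 and 2.2 we may arrange two things for all $(y,z)\in\bar E$. First, with $y$ frozen, the $F$-orbit of $z$ tends to the cycle at a uniform geometric rate, within a compact set on which $\tau\beta<\mu<\beta$ and $z\ne\theta$. (The orbit avoids $\theta$ because $\theta$ is a fixed point.) Second, the conclusion of Lemma 2.2 holds for the solution from $y$.

Prolong these solutions slightly beyond $\sqrt\tau\,\mathcal C$. Choose $Z$ so that $|z|\le Z/2$ and $|z-\theta|\ge2/Z$ on all the orbits and cycles involved. Apply Lemma 2.3 with a small $\varepsilon$.

*Claim.* Let $\varepsilon$ be small enough, let $(g,x)$ be near enough to $(h,0)$, and let $t$ be a small enough power of $\tau$. If $(q/\sqrt t,z)\in E$ at $x$, then the algorithm makes $\Theta(t^{-1/2})$ iterations with step length $t$, followed by one with step length $\tau t$. After that iteration, $(q/\sqrt{\tau t},z)\in E$.

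To prove the claim, first use the step length $t$ at every iteration, ignoring the test. Put $y_j=q_j/\sqrt t$. By (2.5), with the parameters of $F$ evaluated at $y_j$,

$$z_{j+1}=F(z_j)+O(\varepsilon),\qquad y_{j+1}=y_j+\sqrt t\Big(X_0+\frac{(F(z_j)-z_j)^2}{\kappa}X_1+O(\varepsilon)\Big).$$

A bounded number of steps brings $z_j$ into a neighbourhood of the cycle where $F\circ F$ is a uniform contraction. The parameters move by $O(\sqrt t)$ per step. So the distance from $z_j$ to the cycle belonging to $y_j$ is $O(\vartheta^j+\varepsilon+\sqrt t)$, for a fixed $\vartheta<1$.

At both points of the cycle, $(F(z)-z)^2/\kappa=R$. The recursion for $y_j$ is therefore a perturbed Euler scheme for (2.4). Gronwall's inequality gives

$$y_j=y(j\sqrt t)+O(\varepsilon+\sqrt t)$$

along the whole prolonged solution. The constants in these estimates do not depend on $\varepsilon$ or $t$. For fixed $\varepsilon$, the coordinate $U$ moves by $O(\sqrt t)$ in total and $w=O(\sqrt t)$. So Lemma 2.3 remains applicable throughout.

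Now restore the test. It returns $t$ whenever $\tau(\beta+\varepsilon)\le\mu\le\beta-\varepsilon$. Let $o(1)$ refer to $\varepsilon,t\to0$. By Lemma 2.1(2) and the choice of $E$, the test returns $t$ until $y_j$ is within $o(1)$ of the crossing point, and it always returns $t$ near $z_+$. It rejects $t$ near $z_-$ once $y_j$ has passed the crossing point by a margin that is $o(1)$.

The iterates visit the neighbourhood of $z_-$ at every second step. Hence the first change of step length occurs with $y_j$ within $o(1)$ of $\sqrt\tau\,\mathcal A$, with $z_j=z_-+o(1)$, and with $\mu=\beta+o(1)$. The test then returns $\tau t$. By (2.5) and the definition of $\hat z$, the next value of $(q/\sqrt{\tau t},z)$ is within $o(1)$ of $\Gamma$. This proves the claim.

Fix $\varepsilon$. By Lemma 2.3(1), for every small power $\bar t$ of $\tau$ there is a point $x^0=O(\sqrt{\bar t})$ at which $(q/\sqrt{\bar t},z)\in E$ for the map $h$. The same inclusion holds for all nearby pairs.

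Apply the claim successively with $t=\bar t\tau^i$. Stage $i$ moves $x$ by $O(\sqrt{\bar t\tau^i})$, so for small $\bar t$ the run stays where the claim applies, and it converges. The limit has $(q,w)=0$. It is near $0$, so the gradient there is nonzero. During the stage with step length $t$ we have $\|q\|=\Theta(\sqrt t)$ and, after the first stage, $k=\Theta(t^{-1/2})$. The two rates follow. □

*Remark 2.5.* Theorem 2.4 also holds for Wan's method (1.2)–(1.3) with any globally Lipschitz $C^1$ objective and any bounded, uniformly positive definite matrices $B_k$. When $h'$ is injective, (1.2) has only one feasible point, so the direction is unchanged. In Lemma 2.3, $\|d\|\to\infty$, while $\|g'd\|$ is bounded above and away from zero, and $|f(x+td)-f(x)|=O(t\|d\|)$. After division by $2\rho$, Wan's test therefore lies between the Armijo tests with constants $\sigma\pm o(1)$, uniformly in $t$. So Lemma 2.3(2) holds for it. On these runs $\rho=\Theta(k^2)$, and assumption $(A_2)$ of [9] fails.

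## 3. GENERIC GLOBAL CONVERGENCE

We return to Steps 0–5, with $m>n$ and any $\tau\in(0,1)$. The runs considered will satisfy the usual sufficient decrease condition (see [1]):

**(D)** There is $c>0$ such that $\phi(x^k)-\phi(x^{k+1})\ge c\|x^{k+1}-x^k\|^2$ for all $k$.

Write $\varsigma_1\ge\dots\ge\varsigma_n$ for singular values. Every run is bounded, and along it

$$\sigma_k\ge\frac{\sigma}{1+2\rho_0\|h'(x^k)\|^2},\qquad\|h'(x^k)d^k\|\ge\frac{\|\nabla\phi(x^k)\|}{\|h'(x^k)\|}. \tag{3.1}$$

**Lemma 3.1.** *Condition (D) holds if $\nu>0$ or if $(h,x^0)\in\mathcal P_c$. A pair with $\inf_k\varsigma_n(h'(x^k))>0$ does not fail.*

*Proof.* The case $\nu>0$ is immediate. On $\mathcal P_c$, strong convexity and descent give $c\|t_kd^k\|^2\le t_k\|h'(x^k)d^k\|^2$ for some $c>0$. Then (D) follows from (2.1) and (3.1).

Under the last hypothesis, $\|d^k\|=O(\|h'(x^k)d^k\|)=O(1)$. Taylor's formula then bounds $t_k$ away from zero. So $\sum\|\nabla\phi(x^k)\|^2<\infty$ by (2.1) and (3.1). □

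Let $\mathcal R_j$ be the set of pairs such that, for every $k<j$, the matrix $h'(x^k)$ is injective, $\nabla\phi(x^k)\ne0$, and $t_k$ satisfies (2.1) strictly. Call a pair *regular* if it belongs to every $\mathcal R_j$.

**Lemma 3.2.** *Each $\mathcal R_j$ is open and dense, and $x^0,\dots,x^j$ are continuous on it. In particular, regular pairs are dense.*

*Proof.* On $\mathcal R_j$ the first $j$ steps are decided by finitely many strict inequalities. This gives openness and continuity.

For density, take a pair in $\mathcal R_j$. A small perturbation supported near $x^j$ leaves $x^0,\dots,x^j$ unchanged, and can make $h'(x^j)$ injective and $\nabla\phi(x^j)$ nonzero. At most finitely many trial points of iteration $j$ then give equality in (2.1). They differ from $x^0,\dots,x^j$, because $\phi$ is smaller there. Increasing $\|h\|$ slightly near them gives a pair in $\mathcal R_{j+1}$. Induction and Baire's theorem finish the proof. □

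Call a nonempty open set $\mathcal U\subset\mathcal P$ an *$r$-trap* if there is $\eta>0$ such that, for every regular $(g,x^0)\in\mathcal U$ and all $k$,

$$\|\nabla\phi_g(x^k)\|\ge\eta,\qquad\phi_g(x^k)-\phi_g(x^{k+1})\ge\eta\|x^{k+1}-x^k\|^2,\qquad\varsigma_r(g'(x^k))\ge\eta. \tag{3.2}$$

By Lemma 3.1 there is no $n$-trap. We shall raise $r$ by perturbations that move the singular set but leave the sum of squares unchanged.

Let $\mathcal U$ be an $r$-trap with $1\le r<n$, and put $\ell=n-r$. Choose $(h,\bar x)\in\mathcal U$ so that $h$ has finite fibres on the compact set $\Omega=\{\|h\|\le\|h(\bar x)\|+1\}$. This is possible by smoothing on a large ball and applying the multijet transversality theorem [6, Ch. II]. That theorem implies that a generic smooth map has no $j$ distinct points with a common image when $jn<(j-1)m$.

Let $s>0$ be small. From now on, $O$ and $o$ refer to $s\to0$ and are uniform in all the choices made. Put

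$$\Sigma=\{x\in\Omega:\ \|\nabla\phi(x)\|\ge\eta/2,\ \ \varsigma_r(h'(x))\ge\eta/2,\ \ \varsigma_{r+1}(h'(x))\le s\}.$$

Choose a maximal $s$-separated set of *centres* $c\in\Sigma$. The balls $B(c,s)$ cover $\Sigma$. Give the centres colours $1,\dots,M$, with $M$ depending only on $n$, so that distinct centres within distance $4s$ have different colours.

For a centre $c$, let $K_c$ be the span of the last $\ell$ right singular vectors of $h'(c)$. Let $Y_c$ be the span of its first $r$ left singular vectors, and let $\pi_c$ be the orthogonal projection onto $Y_c^\perp$. The vector $a_c=h(c)-\pi_ch(c)$ is bounded away from zero, because $\|\nabla\phi(c)\|\ge\eta/2$. For $w\in Y_c^\perp$ put

$$T_cw=w-\frac{\langle w,h(c)\rangle}{\|a_c\|^2}a_c .$$

Then $T_cw\perp h(c)$ and $\pi_cT_cw=w$.

Fix a smooth cutoff $\chi$ that equals $1$ near the closed unit ball and is supported in $B(0,2)$. Let $A:K_c\to Y_c^\perp$ be linear, extended by zero on $K_c^\perp$. The *modification* of a map $g$ at $c$ by $A$ replaces $g$ on $B(c,2s)$ by

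$$g^+=\|g\|\frac{g+\zeta_c}{\|g+\zeta_c\|},\qquad\zeta_c(x)=s\,\chi\Big(\frac{x-c}s\Big)T_cA(x-c).$$

It does not change $\phi_g$.

For $j=0,1,2$ we have $D^j\zeta_c=O(\|A\|s^{2-j})$. Suppose that $\|A\|\le1$, that $g-h(c)=O(s)$ on the ball, and that $g'$ and $g''$ are bounded there. Since $\langle g,\zeta_c\rangle=\langle g-h(c),\zeta_c\rangle$, the $j$th derivative of $\|g+\zeta_c\|^2/\|g\|^2-1$ is $O(s^{3-j})$. The same bound then holds for $g^+-g-\zeta_c$.

Call a pair *admissible* if it arises from $(h,\bar x)$ by at most one modification at each centre, with $\|A\|\le\epsilon_1$, interspersed with arbitrary moves in $\mathcal P$ of total length less than $s^3$. At most $M$ modifications affect any point. So an admissible map has the form

$$g=h+\sum_c\zeta_c+e,\qquad D^je=O(s^{3-j})\quad(j=0,1,2). \tag{3.3}$$

Fix $\epsilon_1\in(0,1)$, independently of $s$, so that for small $s$ every admissible pair lies in $\mathcal U$ and satisfies $\|g'-h'\|\le s/2$. Note that $g-h=O(s^2)$, and that the run of an admissible pair stays in $\Omega$.

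Finally, for $y\in\mathbb R^n$ define

$$\Psi_c=\{\psi\in Y_c:\ \psi\perp h(c),\ \ \psi\perp h''(c)[v,v']\text{ for all }v,v'\in K_c\},$$

$$E_c(y)=\{x:\ h(c)+h'(c)(x-c)-h(y)\perp\Psi_c\}.$$

The map $h'(c)^T$ is uniformly bounded below on $Y_c$, and $\dim\Psi_c\ge r-1-\ell(\ell+1)/2$. So $E_c(y)$ is an affine subspace of dimension at most

$$d_0=\ell+1+\ell(\ell+1)/2 .$$

It predicts where the run can pass through $B(c,s)$, whichever modifications are made.

**Lemma 3.3.** *Fix $C_1>0$. Let $(g,x^0)$ be regular and admissible, and let $j\le k$. If $x^k\in B(c,s)$ and $\phi_g(x^j)\le\phi(c)+C_1s$, then $\operatorname{dist}(x^k,E_c(x^j))=o(s)$.*

*Proof.* Put $\Delta_i=x^{i+1}-x^i$. The decrease of $\phi_g$ from $x^j$ to $x^k$ is $O(s)$. By (2.1), (3.1) and (3.2),

$$\sum_{j\le i<k}(t_i+\|\Delta_i\|^2)=O(s). \tag{3.4}$$

If $P_i$ is the orthogonal projection onto the range of $g'(x^i)$, then

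$$g(x^{i+1})-g(x^i)=-t_iP_ig(x^i)+\int_0^1(1-\vartheta)\,g''(x^i+\vartheta\Delta_i)[\Delta_i,\Delta_i]\,d\vartheta. \tag{3.5}$$

Hence $h(x^i)=h(c)+O(s)$ for $j\le i\le k$.

We claim that $x^i=c+o(1)$ uniformly for these $i$. Otherwise, along some sequence $s\to0$, the centres converge to a point $\bar c$ while the chains $x^j,\dots,x^k$ reach a fixed distance from $\bar c$. Their steps are $O(\sqrt s)$. Every small sphere about $\bar c$ then contains a point of $h^{-1}(h(\bar c))$, which contradicts the finiteness of the fibres.

Let $\psi\in\Psi_c$ be a unit vector. It has a bounded preimage under $h'(c)$, and $g'(x^i)=h'(c)+o(1)$. So $P_i\psi=\psi+o(1)$, and

$$\langle\psi,P_ig(x^i)\rangle=\langle\psi,h(c)\rangle+o(1)=o(1).$$

For centres $c'=c+o(1)$, the gap between $\varsigma_r$ and $\varsigma_{r+1}$ gives $\pi_{c'}=\pi_c+o(1)$ and $a_{c'}=a_c+o(1)$. The vector $\psi$ is orthogonal to $Y_c^\perp$ and to $a_c$, so $\psi^TT_{c'}=o(1)$. By (3.3), it follows that $\psi^Tg''=\psi^Th''(c)+o(1)$ on the segments in (3.5).

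The component $\Delta_i^\perp$ of $\Delta_i$ in $K_c^\perp$ has norm $O(\|h'(c)\Delta_i\|)=O(t_i)+o(\|\Delta_i\|)$. By the definition of $\Psi_c$,

$$\psi^Th''(c)[\Delta_i,\Delta_i]=O(\|\Delta_i\|\,\|\Delta_i^\perp\|)=o(t_i+\|\Delta_i\|^2).$$

Summing (3.5) and using (3.4), we get $\langle\psi,g(x^k)-g(x^j)\rangle=o(s)$. Since $g-h=O(s^2)$ and $\|x^k-c\|\le s$, this says that

$$\langle\psi,\ h(c)+h'(c)(x^k-c)-h(x^j)\rangle=o(s).$$

The lower bound for $h'(c)^T$ on $\Psi_c$ completes the proof. □

The next proof uses perturbations whose sizes decrease from one colour to the next. This device comes from S.K. Donaldson's work on quantitative transversality [5]. Here the perturbations must also be ordered so that none disturbs the part of the run already used.

**Lemma 3.4.** *If $m\ge n+3$, every $r$-trap with $1\le r<n$ contains an $(r+1)$-trap.*

*Proof.* We keep the notation above. The space of linear maps $K_c\to Y_c^\perp$ has dimension

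$$\ell(m-n+\ell)\ge\ell(\ell+3)>d_0. \tag{3.6}$$

Consequently, for each $\epsilon>0$ there is $\delta(\epsilon)>0$, independent of $s$, with the following property. For any admissible map $g$, centre $c$ and point $y$, some $A$ with $\|A\|\le\epsilon$ satisfies

$$\big\|\pi_cg'(x)|_{K_c}+sA\big\|\ge4\delta(\epsilon)s\qquad\text{for all }x\in E_c(y)\cap B(c,2s). \tag{3.7}$$

Indeed, $g'$ is uniformly Lipschitz on these balls. The values of $-s^{-1}\pi_cg'(x)|_{K_c}$ on the set in (3.7) are therefore covered by $O(\delta^{-d_0})$ balls of radius $\delta$. By (3.6), the concentric balls of radius $5\delta$ have total volume $O(\delta)$. For small $\delta$ they cannot cover $\{\|A\|\le\epsilon\}$.

Put $\delta_i=\delta(\epsilon_i)$, and choose $\epsilon_{i+1}\le\epsilon_i$ inductively so that any $M$ functions $\zeta_c$ with $\|A\|\le\epsilon_{i+1}$ have derivatives of total norm at most $\delta_is$. Choose $C_0$ so that $|\phi_g-\phi(c)|<C_0s$ on $B(c,4s)$ for all centres and all admissible maps. None of these constants depends on $s$, which we now take small.

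Give a centre $c$ of colour $i$ the *level*

$$\lambda_c=\phi(c)+(M+2-i)C_0s .$$

Of two centres within distance $4s$, the one of smaller colour has the higher level. Also

$$\phi_g<\lambda_c-C_0s\quad\text{on }B(c,2s). \tag{3.8}$$

Starting from $(h,\bar x)$, we treat the centres in order of nonincreasing level. Suppose that the next centre is $c$, of colour $i$.

- If the current pair has a neighbourhood in which no regular pair has an iterate with $\phi_g<\lambda_c$, we stop.
- Otherwise we make an arbitrarily small move to a regular pair that has such an iterate. Let $y_c=x^{j(c)}$ be the first one. We modify the map at $c$ by an $A$ that satisfies (3.7) with $y=y_c$ and $\epsilon=\epsilon_i$.

For every treated centre we maintain the conditions

$$\begin{gathered}(g,x^0)\in\mathcal R_{j(c)},\qquad\|x^{j(c)}-y_c\|<s^2,\qquad\phi_g(x^{j(c)})<\lambda_c,\\ \phi_g(x^k)>\lambda_c-C_0s\quad\text{for }k<j(c).\end{gathered} \tag{3.9}$$

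They hold when $y_c$ is chosen. They are open by Lemma 3.2, so sufficiently small moves preserve them. By (3.8), a modification at $c$ or at a later centre is supported away from the points $x^k$ with $k<j(c)$. It also leaves $\phi_g$ unchanged. So it changes neither the first $j(c)$ directions nor any of their line search tests, and it too preserves (3.9). We keep the total length of the moves below $s^3/2$.

Let $\mathcal U'$ be a small open neighbourhood of the final pair. We take it so small that its pairs are admissible and satisfy (3.9) for all treated centres. If the process stopped, we also take it inside the neighbourhood that caused the stop. Let $x^k$ be an iterate of a regular pair $(g,x^0)\in\mathcal U'$.

Suppose first that $x^k\notin\Sigma$. By (3.2), the only defining condition of $\Sigma$ that can fail is the last. So $\varsigma_{r+1}(g'(x^k))\ge s/2$.

Otherwise $x^k\in B(c,s)$ for a centre $c$, of colour $i$ say. By (3.8) and the stopping rule, $c$ was treated. By (3.8) and (3.9), $k\ge j(c)$. Lemma 3.3 and (3.9) now put $x^k$ within $o(s)$ of $E_c(y_c)\cap B(c,2s)$.

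The modification at $c$ added $sA+O(s^2)$ to $\pi_cg'(x^k)|_{K_c}$. Later modifications that affect $x^k$ have larger colours. Together with the moves, they changed this matrix by at most $\delta_is+O(s^2)$. Hence (3.7) gives

$$\big\|\pi_cg'(x^k)|_{K_c}\big\|\ge2\delta_is .$$

Write $g'(x^k)$ in blocks from $K_c^\perp\oplus K_c$ to $Y_c\oplus Y_c^\perp$. The upper left block has a bounded inverse, and the other three blocks are $O(s)$. Block elimination by factors $I+O(s)$ makes the matrix block diagonal and changes the lower right block by $O(s^2)$. Therefore $\varsigma_{r+1}(g'(x^k))\ge\delta_is$.

Thus $\varsigma_{r+1}$ has a uniform positive lower bound along all regular runs in $\mathcal U'$, and $\mathcal U'$ is an $(r+1)$-trap. □

**Theorem 3.5.** *Let $m>n$, $\sigma,\tau\in(0,1)$ and $\rho_0,\nu\ge0$.*

1. *If $m\ge n+3$, the pairs that satisfy (D) and fail form a meagre subset of $\mathcal P$.*
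2. *Let $\tau\ge1/2$. Put $\mathcal Q=\mathcal P$ if $\nu>0$, and $\mathcal Q=\mathcal P_c$ if $\nu=0$. The failing pairs are meagre in $\mathcal Q$ if and only if*
$$m\ge\min\{n+3,\,2n\}.$$
*When this inequality does not hold, they have nonempty interior in $\mathcal Q$.*

*Proof.* For $\eta>0$ let $\mathcal F_\eta$ be the set of pairs whose runs are infinite and satisfy the first two inequalities of (3.2). The set in (1) is the union of the sets $\mathcal F_{1/j}$.

Suppose that some $\mathcal F_\eta$ is dense in a nonempty open set $\mathcal U$. By Lemma 3.2, every regular pair in $\mathcal U$ belongs to $\mathcal F_\eta$. Along its run, $\varsigma_1(g'(x^k))\ge\eta/\|g(x^0)\|$. So $\mathcal U$ contains a $1$-trap. Repeated use of Lemma 3.4 gives an $n$-trap, contrary to Lemma 3.1. Hence each $\mathcal F_\eta$ is nowhere dense, which proves (1).

Condition (D) holds on $\mathcal Q$ by Lemma 3.1, so (1) settles the case $m\ge n+3$ of (2). If $m\ge2n$, Whitney's immersion theorem [6, Ch. II] shows that the maps with injective derivative on a given closed ball are open and dense in $\mathcal H$. Outside a meagre set, $h'$ is therefore injective everywhere, and Lemma 3.1 excludes failure. The remaining cases are $m\in\{n+1,n+2\}$ with $m<2n$, and Theorem 2.4 covers them. □

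*Remark 3.6.* We have not shown that (D) can be dropped when $\nu=0$ and $\phi$ is nonconvex, nor that the threshold is sharp when $\tau<1/2$. The positive result concerns Baire category in the $C^2$ topology, and makes no claim about Lebesgue measure or finer topologies.

## REFERENCES

[1] H. ATTOUCH, J. BOLTE AND B.F. SVAITER, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods, *Math. Program.*, **137** (2013), 91–129.

[2] J.V. BURKE AND S.-P. HAN, A robust sequential quadratic programming method, *Math. Program.*, **43** (1989), 277–303.

[3] R.H. BYRD, M. MARAZZI AND J. NOCEDAL, On the convergence of Newton iterations to non-stationary points, *Math. Program.*, **99** (2004), 127–148.

[4] A. DAMIAN, E. NICHANI AND J.D. LEE, Self-stabilization: the implicit bias of gradient descent at the edge of stability, *International Conference on Learning Representations*, (2023).

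[5] S.K. DONALDSON, Symplectic submanifolds and almost-complex geometry, *J. Differential Geom.*, **44** (1996), 666–705.

[6] M. GOLUBITSKY AND V. GUILLEMIN, *Stable Mappings and Their Singularities*, Springer, New York, (1973).

[7] W.F. MASCARENHAS, The divergence of the BFGS and Gauss Newton methods, *Math. Program.*, **147** (2014), 253–276.

[8] M.J.D. POWELL, A hybrid method for nonlinear equations, in *Numerical Methods for Nonlinear Algebraic Equations* (P. Rabinowitz, ed.), Gordon and Breach, London, (1970), 87–114.

[9] Z. WAN, Global convergence of a modified SQP method for mathematical programs with inequalities and equalities constraints, *J. Inequal. Pure Appl. Math.*, **5**(2) (2004), Art. 37.

[10] H. WHITNEY, The singularities of a smooth $n$-manifold in $(2n-1)$-space, *Ann. of Math.*, **45** (1944), 247–293.
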